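# Map Learning with Random Location Types and Biased Movement Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that builds a map must cope with moves that go astray and with places that look alike. Basye and Dean handled both difficulties with unique landmarks, at a cost exponential in the distance to the nearest landmark. They conjectured that a suitable distribution of ordinary location types would allow learning in polynomial time. We prove a precise form of this conjecture. The world is any connected undirected graph with $n$ vertices and bounded degree. Each move succeeds with probability at least $\alpha>1/2$, and the errors are unknown, location dependent and arbitrarily biased. The robot knows $n$. It senses the type and degree of its location and the label of the edge by which it entered. The types are drawn at random after the graph and the error distributions are fixed. For every $\epsilon>0$, a sufficiently large *constant* number of types allows the robot, with high probability, to learn the entire graph in $O(n^{1+\epsilon})$ moves and polynomial computation. Neither the threshold $1/2$ nor the exponent $1$ can be lowered.

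## 1 Introduction

*Map learning* is the problem of recovering the connectivity of an environment by moving through it. Basye and Dean [1989] study the problem under *directional* uncertainty, where the robot sometimes takes the wrong edge, and *recognition* uncertainty, where different locations look the same. They assume that every location is within distance $r$ of a landmark, a location that the robot can recognize as unique. Their procedure learns routes between landmarks in time exponential in $r$. They close by conjecturing that a robot could manufacture its own landmarks, and learn in polynomial time, if location types were distributed in a suitable way.

We show that a constant amount of randomness per location is enough. We work in graphs of bounded degree with their assumption of *reverse movement certainty*: the robot can tell by which edge it entered its current location. We assume that the robot knows the number $n$ of locations, and that the types are drawn after the error distributions are fixed. The robot then learns every location and every edge in $O(n^{1+\epsilon})$ moves. The number of types required depends on $\epsilon$, the degree bound and the reliability $\alpha>1/2$, but not on $n$.

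It is not hard to see that a path of logarithmic length can serve as a landmark. The main difficulty is to explore at all. Consider a ladder in which a failed attempt to move right or across sends the robot left, and a failed attempt to move left sends it across. Under random commands the robot moves right with probability $\alpha/3$ and left with probability $(2-\alpha)/3$. For any $\alpha<1$, it needs exponential time to reach the right end. Exploration by random walk, as used by Basye and Dean, therefore requires some restriction on the errors.

Without such a restriction the robot must steer, and to steer it must know where it is. With a constant number of types, it may lose track of its position at a constant fraction of all locations. We show that the regions causing this confusion are sparse, and that the robot can recognize them as it maps. We then construct a potential function that guides the robot across them.

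## 2 Spatial Modeling

The world is a connected simple undirected graph $G=(V,E)$ with $n$ vertices and degrees at most $d$, where $d\ge2$. The edges at $v$ carry the local labels $1,\dots,\deg(v)$. The labels at the two ends of an edge are unrelated. Each vertex also has a *type*. The graph is *learned completely* if the robot outputs an isomorphic copy, including all labels and types.

A *path* is a walk with no repeated vertex. The *record* of a walk $x_0,\dots,x_t$ lists the types and degrees of its vertices and the labels by which it enters $x_1,\dots,x_t$. Its *transcript* also lists the labels by which it leaves $x_0,\dots,x_{t-1}$. The *$r$-view* of $v$ is the set of transcripts of all $r$-step walks from $v$.

We use two elementary facts. First, a walk is determined by its entry labels and its last vertex. Hence two walks with the same entry labels that meet at some index agree at all earlier indices. We call this the *merging property*. Second, a vertex lies in at most $d^{2k}$ connected sets of size $k$, since each such set is described by a tour of a spanning tree.

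### 2.1 Modeling Uncertainty

At $v$ the robot issues a *command* $c\in\{1,\dots,\deg(v)\}$ and leaves by label $o$ with probability $\psi_v(c,o)$, independently of the past. The stochastic matrices $\psi_v$ are unknown. We assume only that
$$\psi_v(c,c)\ge\alpha>1/2\qquad\text{for all }v\text{ and }c.$$
The robot observes the record of its walk. It is not told by which label it left a vertex, or whether a command succeeded.

The graph, its labels and $\psi$ are fixed first, and the types are then drawn at random. Their joint distribution is *$\mu$-diffuse* if each vertex takes each type with probability at most $\mu$, conditionally on the types of all other vertices. Independent uniform choices from $q$ types are $1/q$-diffuse. Correlated types are also allowed, and the robot need not know the distribution.

Suppose that some pairs of distinct vertices together cover a set of $k$ vertices. Conditionally on any types outside that set,
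$$\Pr[\text{in every pair the two types agree}]\le\mu^{k/2}.\tag{1}$$
To see this, regard the pairs as edges and reveal one type in each component. At least $k/2$ vertices remain, and each must take a prescribed type.

## 3 Map Learning

The robot makes two kinds of moves. A *random move* uses a uniformly random command. It leaves $v$ by label $o$ with probability
$$\pi_v(o)=\frac1{\deg(v)}\sum_c\psi_v(c,o).$$
For a walk $x$, let $\pi(x)$ be the probability that random moves from $x_0$ follow $x$.

Put $\beta=\alpha-\frac12$ and $p=\beta/(4d)$. A *steered move* uses a random command with probability $\beta/2$, and otherwise commands a chosen edge. It takes the chosen edge with probability at least $(1+\beta)/2$. Both kinds of move take every available edge with probability at least $p$.

We now fix the constants in order. Let $\kappa=1+\beta$ and $\rho=p/4$, and choose $\theta\in(0,\frac12]$ with $(\kappa/\rho)^{6\theta}\le\kappa$. Let
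$$\ell=\lceil\lambda\ln n\rceil,\qquad \Lambda=e^{1/\lambda},$$
where $0<\lambda\le1/\ln(d+1)$ will depend only on $d,\alpha,\epsilon$. Then $n\le\Lambda^\ell$. Also $(d+1)^{\ell-1}<n$, so every vertex is the start of an $\ell$-step path. Choose $\gamma>0$ so that
$$\sum_{k\ge1}k^2(d^2\gamma/p)^k\le\frac{p^2}{80},\qquad d^2\gamma\le\frac{p}{2\Lambda^3}.\tag{2}$$
We assume that $n\ge n_0$, where $n_0$ is large in terms of these constants, and treat smaller graphs at the end. The constant $\mu$ is chosen last.

Our first task is to measure how much confusion a region causes. A *fork* is an ordered pair $(x,y)$ of walks of $t\ge1$ steps such that

- $x$ and $y$ have the same record;
- $x_0=y_0$ and $x_1\ne y_1$;
- no $\ell$ consecutive steps of $x_1,\dots,x_t$ form a path.

By the merging property, $x_i\ne y_i$ for all $i\ge1$. The *support* of the fork is the set of vertices on its two walks, and its *weight* is $\pi(x)$. Let $a(W)$ be the total weight of all forks with support $W$. We call $W$ *heavy* if $a(W)>\gamma^{|W|}$. A heavy set is connected and has at least three vertices. Whether $W$ is heavy depends only on the types in $W$.

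**Lemma 1** *If the types are $\mu$-diffuse and $\mu$ is a sufficiently small constant, then with probability at least $1-1/n$ the following hold.*

*(a) Any walk with the same record as an $\ell$-step path starts where that path starts.*

*(b) Every heavy set has at most $\ell$ vertices.*

*(c) For every connected set $A$, any family of disjoint heavy subsets of $A$ has total size at most $\theta(|A|+\ell)$.*

**Proof:** There are at most $nd^\ell$ paths of $\ell$ steps, and at most $n$ walks share the entry labels of each. Such a walk, if it starts elsewhere, differs from the path at every index. By (1), part (a) fails with probability at most $(\Lambda^2d\sqrt\mu)^\ell$.

Next fix a connected set $W$ of size $k\ge3$, and let $j=\min(k,\ell)$. In a fork $(x,y)$ with support $W$, the walk $x_1,\dots,x_t$ contains no $j$ consecutive steps forming a path. Each block of $j$ random moves forms a path with conditional probability at least $p^j$. For a given $x_0$, the total weight of all possible $x$ is therefore at most
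$$\sum_{t\ge1}(1-p^j)^{\lfloor(t-1)/j\rfloor}=jp^{-j}\le kp^{-k}.\tag{3}$$
There are $k$ choices of $x_0$, and at most $k$ choices of $y$ for each $x$. This count does not involve the types. By (1), the types along $x$ and $y$ agree with probability at most $\mu^{(k-1)/2}\le\mu^{k/3}$. Conditionally on the types outside $W$, Markov's inequality gives
$$\Pr[W\text{ is heavy}]\le k^3\left(\frac{\mu^{1/3}}{p\gamma}\right)^k\le\nu^k,\qquad\text{where }\nu=\frac{3\mu^{1/3}}{p\gamma}.$$
For small $\mu$, part (b) thus fails with probability at most $n\sum_{k>\ell}(d^2\nu)^k\le(\Lambda d^2\nu)^\ell$.

Because the bound is conditional, disjoint sets of total size $\sigma$ are all heavy with probability at most $\nu^\sigma$. There are at most $nd^{2m}$ connected sets $A$ of size $m$. A family of disjoint connected subsets of $A$, each of size at least three, is specified by the edges of a spanning forest. So there are at most $2^{dm}$ such families. For small $\mu$, part (c) fails with probability at most
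$$\sum_{m\ge1}nd^{2m}2^{dm}\nu^{\theta(m+\ell)}\le(\Lambda\nu^\theta)^\ell.$$
A sufficiently small constant $\mu$ makes each of the three bounds at most $(3\Lambda)^{-\ell}\le1/(3n)$. $\square$

From now on we fix types satisfying Lemma 1. All further probabilities refer to the robot's commands and movement errors.

By part (a), distinct vertices have distinct $\ell$-views, and we use these views as *names*. Let $M=\lceil p^{-2\ell}\rceil$. A vertex $u$ is *known* if the robot holds its $(\ell+1)$-view and an estimate of each $\pi_u(o)$ accurate within a factor $1+1/M$. This view supplies the names of $u$ and its neighbors, and both labels of each edge at $u$.

The next lemma shows how vertices become known. Put
$$L=7\ell+1,\qquad Q=\lceil2(d/p)^L\rceil,\qquad \xi=M^{-2},\qquad N=\lceil Q\xi^{-2}\ln^2n\rceil.$$
A *probe* is a sequence of $L$ random moves whose commands and record are saved. Probes do not overlap, and the robot need not know where they start. Conditionally on the walk that a probe follows, the command at a step leaving $u$ by $o$ equals $c$ with probability
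$$\Phi_u(c,o)=\frac{\psi_u(c,o)}{\deg(u)\pi_u(o)}.$$
The *stem* of a probe is the record of its first $L-\ell$ steps. The probes made so far are *regular* if they satisfy three conditions.

(P1) If at least $N$ probes start at $v$, then each $L$-step walk from $v$ is followed by at least a fraction $p^L/2$ of them.

(P2) If at least $N$ probes share a stem, then at least a fraction $p^L/2$ of them end with an $\ell$-step path.

(P3) Suppose that at least $N$ probes share a record, and that every walk with this record leaves $u$ by $o$ at step $i$. Then the frequency of each command $c$ at step $i$ is within $\xi$ of $\Phi_u(c,o)$.

**Lemma 2** *However the robot moves between probes, with probability $1-o(1)$ regularity holds after each of the first $n^2$ probes. While regularity holds, the robot can maintain in polynomial time a growing set $K$ of known vertices with the following property: if at least $NQ^4$ probes have started at $v$, then $K$ contains every vertex within distance $2\ell$ of $v$.*

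**Proof:** In (P1) and (P2), each successive relevant probe has the required property with conditional probability at least $p^L$. In (P3), each successive relevant command has conditional distribution $\Phi_u(\cdot,o)$. By the Chernoff and Hoeffding bounds, a given condition fails at a given sample size with probability $e^{-\Omega(\ln^2n)}$. There are polynomially many conditions and sample sizes. This proves the first assertion.

The robot recovers transcripts first, then views, and then probabilities.

*Transcripts.* Call the record of a probe *frequent* if at least $N$ probes have it. For $H\ge NQ$, a stem *passes at level $H$* if

- at least $H$ probes have this stem;
- these probes have at most $d^L$ different records;
- the frequent records among them have command frequencies agreeing within $2\xi$ at each of the first $5\ell+1$ steps.

For a passing stem, take one of its frequent records and keep the first $5\ell+1$ steps. At each step, save the command frequencies and declare the most frequent command to be the exit label. We call the result a *reading of level $H$*. We claim the following.

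(i) Every reading of level $H$ is the transcript of a walk whose start has been probed at least $H/Q$ times. Its frequencies are within $3\xi$ of the values of $\Phi$ along that walk.

(ii) If $v$ has been probed at least $HQ$ times, then the transcript of every $(5\ell+1)$-step walk from $v$ is a reading of level $H$.

For (i), condition (P2) and the pigeonhole principle give at least $H/Q\ge N$ probes with the given stem that end in a path and share a record. By Lemma 1(a) and merging, all walks with this record agree for their first $L-\ell$ steps. So these probes have a common start, and (P3) applies to them. The frequencies in the reading are then accurate within $3\xi$. Since $\Phi_u(o,o)-\Phi_u(c,o)\ge2\beta/d>6\xi$ for $c\ne o$, the declared exit labels are correct.

For (ii), extend the given walk by an $\ell$-step path. By (P1), the resulting stem occurs at least $H$ times. Every walk with this stem begins with the given walk. Hence the stem has at most $d^L$ extensions, and their frequencies agree as required by (P3).

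*Views.* Let $z$ be the first $\ell$ steps of a reading of level $NQ^3$. Write $z^{-1}$ for its reversal, with entry and exit labels exchanged. Form
$$Y(z)=\{y:\ zz^{-1}y\text{ is a reading of level }NQ\}.$$
By (i), $z$ is a transcript from some vertex $v$ probed at least $NQ^2$ times. By (ii), $Y(z)$ contains the $(3\ell+1)$-view of $v$.

The robot checks that, for every $j$, members of $Y(z)$ with the same first $j$ exit labels agree on their first $j$ steps. If so, induction on $j$ shows that $Y(z)$ is exactly that view. The robot can then name the vertices along $z$, and it accepts the view if they are distinct. In that case, Lemma 1(a) shows that every reading beginning with $z$ describes a walk from $v$. An accepted view therefore supplies, for each $u$ within distance $2\ell$ of $v$, the $(\ell+1)$-view of $u$ and every entry of $\Phi_u$ within $3\xi$.

If $v$ has been probed $NQ^4$ times, let $z$ be the transcript of an $\ell$-step path from $v$. By (ii), the robot examines $Y(z)$. By (i) and Lemma 1(a), this set contains only transcripts from $v$, so it is accepted.

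*Probabilities.* The vector $\pi_u$ solves $\Phi_u\pi_u=\mathbf 1/\deg(u)$. Diagonal dominance gives $\|\psi_u^{-1}\|_\infty\le1/(2\beta)$, and hence $\|\Phi_u^{-1}\|_\infty\le d/(2\beta)$. Solving with the estimated matrix gives additive error $O(\xi)$. Since $\pi_u(o)\ge p$ and $\xi=M^{-2}$, the estimates are accurate within a factor $1+1/M$ for large $n$. $\square$

We turn to exploration. Let $K\ne V$ be any set of known vertices, and let $U=V\setminus K$. The robot first locates the confusing regions in $K$.

For each connected $W\subseteq K$ of size $k\le\ell$, it uses its estimates of $\pi$ to compute the total weight of the forks with support $W$ and at most $M$ steps. This takes polynomial time by dynamic programming over the step number, the two current vertices and the subset of $W$ visited. The result is accurate within a factor $3$. The robot *flags* $W$ if the result exceeds $3\gamma^k$.

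Every flagged set is heavy. By the tail of the sum in (3), the omitted forks have weight at most
$$\ell^3p^{-\ell}\exp\bigl(-p^\ell\lfloor M/\ell\rfloor\bigr)\le\gamma^\ell$$
for large $n$. Using Lemma 1(b) for larger sets, we obtain
$$a(W)\le10\gamma^{|W|}\qquad\text{for every unflagged }W\subseteq K.\tag{4}$$

Let $B$ be the union of the flagged sets. Inside $B$ the robot may be unable to steer. We therefore want a potential that drops so sharply along one edge at each vertex of $B$ that even a random move lowers it on average.

**Lemma 3** *The robot can compute in polynomial time a function $f\ge0$, vanishing on $U$, and a neighbor $\operatorname{next}(v)$ of each $v\in K$, with the following properties. Write $s(v)=f(v)-f(\operatorname{next}(v))$.*

*(a) For $v\in K$, we have $f(v)\le\operatorname{dist}(v,U)$ and $\frac12\kappa^{-\ell}\le s(v)\le1$.*

*(b) If $v\in K\setminus B$, then $f(u)-f(v)\le\kappa s(v)$ for every neighbor $u$.*

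*(c) If $v\in B$, then $f(u)-f(v)\le\frac p2s(v)$ for every neighbor $u$.*

**Proof:** We process vertices as in Dijkstra's algorithm, giving each a value $f$ and an allowance $w\in(0,1]$. Initially the vertices of $U$ are finished, with $f=0$ and $w=1$. At each stage, choose a finished vertex $u$ with an unfinished neighbor $v$ so as to minimize $h=f(u)+w(u)$. Set $\operatorname{next}(v)=u$.

If $v\notin B$, finish it with
$$f(v)=h,\qquad w(v)=\min(1,\kappa w(u)).$$
If $v\in B$, finish its entire component in $G[B]$. For $x$ at distance $j$ from $v$ within that component, set
$$w(x)=\rho^{j+1}w(u),\qquad f(x)=h-w(x).$$
When $j\ge1$, let $\operatorname{next}(x)$ be a neighbor in the component at distance $j-1$.

Each newly finished vertex satisfies $f(x)\le h\le f(x)+w(x)$, so $h$ never decreases from one stage to the next. For adjacent vertices $x,x'$ we have
$$f(x')\le f(x)+w(x).\tag{5}$$
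If $x'$ is finished no later than $x$, this follows from the monotonicity of $h$. Otherwise it follows because $x$ was an eligible choice when $x'$ was finished.

Outside $B$ we have $s(x)=w(\operatorname{next}(x))$ and $w(x)\le\kappa s(x)$. Inside $B$ we have $s(x)=(1-\rho)w(\operatorname{next}(x))$ and $w(x)=\frac{\rho}{1-\rho}s(x)\le\frac p2s(x)$. Together with (5), this proves everything except the lower bound on $s$. For that it suffices to prove $w\ge\kappa^{-\ell}$.

Suppose $w(v)<1$. Follow the pointers $v=v_0,v_1,\dots,v_m$ to the first vertex with $w(v_m)=1$. If $b$ of the vertices $v_0,\dots,v_{m-1}$ lie in $B$, then
$$w(v)=\kappa^m(\rho/\kappa)^b.$$
Choose a flagged set containing each of these $b$ vertices. Go through the chosen sets in decreasing order of size, keeping each one that is disjoint from those already kept. Let $\sigma$ be the total size of the kept sets. Assign each of the $b$ vertices to a kept set that meets its chosen set and is at least as large.

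Vertices assigned to a kept set of size $k$ lie in one component of $G[B]$, within distance $3(k-1)$ of each other in that component. The pointers pass through a component only once, along a shortest path within it. So at most $3k$ vertices are assigned to this set, and $b\le3\sigma$.

The kept sets and $v_0,\dots,v_{m-1}$ form a connected set of size at most $m+\sigma$. Lemma 1(c) gives $\sigma\le\theta(m+\sigma+\ell)$, and hence $b\le6\theta(m+\ell)$. By the choice of $\theta$,
$$w(v)\ge\kappa^m\kappa^{-(m+\ell)}=\kappa^{-\ell}.\qquad\square$$

The potential defines a *travel rule*. Let $X_0,X_1,\dots$ be the robot's positions, with $X_0\in K$. Let $S_t$ be the set of endpoints of the walks from $X_0$ that stay in $K$ and have the record observed up to time $t$. The first $\ell$ moves are random. After that, the robot steers toward $\operatorname{next}(v)$ if $S_t=\{v\}$, and otherwise moves at random.

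**Lemma 4** *Under the travel rule, the time $T$ of the first visit to $U$ satisfies*
$$\mathbb E\,T\le\frac8p\,\kappa^\ell\bigl(\operatorname{dist}(X_0,U)+2\ell+1\bigr).$$

**Proof:** The expectation is finite because every available edge always has probability at least $p$. For the analysis, continue with random moves after $T$, and put $s=0$ on $U$. For $t<T$ we have $X_t\in S_t$. Call such a time *confused* if $X_t\notin B$ and $|S_t|>1$. Define
$$I=\mathbb E\sum_{t<T}s(X_t),\qquad J=\mathbb E\sum_{t<T,\ t\text{ confused}}s(X_t).$$

Consider the expected change in $f$ at a time $t<T$, writing $s=s(X_t)$. Inside $B$ it is at most $-ps+\frac p2s=-\frac p2s$. For a steered move outside $B$ it is at most
$$-\frac{1+\beta}2s+\frac{1-\beta}2\kappa s\le-\frac p2s.$$
In the remaining cases, $t<\ell$ or $t$ is confused, and the change is at most $\kappa s\le-\frac p2s+2s$. Summing over $t<T$ gives
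$$\frac p2I\le\operatorname{dist}(X_0,U)+2\ell+2J.\tag{6}$$

We charge each confused time $t$ to a fork. Take a second walk in $K$ from $X_0$ with the observed record, and let $r<t$ be the last time at which it agrees with the true walk. The two walks from time $r$ to time $t$ form a fork, whose third defining condition follows from Lemma 1(a). Its support contains $X_t\notin B$, so it is unflagged. The moves at times $r+1,\dots,t-1$ were random, because two endpoints were possible at each of those times.

Given the history up to time $r$, the probability of following a specified walk $x$, with every move after the first being random, is at most $\pi(x)/p$. So (4) gives
$$J\le\frac{10}p\,\mathbb E\sum_{r<T}\ \sum_{\substack{W\ni X_r\\ W\text{ connected}}}\gamma^{|W|}\max_{u\in W}s(u).$$

The values of $s$ within $W$ may differ greatly. However, if $|W|=k$, the robot reaches any specified vertex of $W$ in fewer than $k$ steps with probability at least $p^k$. Thus
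$$\max_{u\in W}s(u)\le p^{-k}\,\mathbb E\Bigl[\sum_{j=0}^{k-1}s(X_{r+j})\Bigm|\text{history up to }r\Bigr].$$
Since $s\le1$, we also have $\mathbb E\sum_{r<T}\sum_{j=0}^{k-1}s(X_{r+j})\le k(I+k)$. Counting connected sets and applying (2),
$$J\le\frac{10}p\sum_{k\ge1}(d^2\gamma/p)^k\,k(I+k)\le\frac p8(I+1).$$
Substituting into (6) gives $I\le\frac4p(\operatorname{dist}(X_0,U)+2\ell+1)$. Finally, $\mathbb E\,T\le2\kappa^\ell I$ by Lemma 3(a). $\square$

**Theorem 1** *For every $d\ge2$, $\alpha>1/2$ and $\epsilon>0$ there are a constant $\mu>0$ and a procedure with the following property in the model of Section 2. Fix any connected labeled graph with $n$ vertices and degrees at most $d$, and any movement matrices with $\psi_v(c,c)\ge\alpha$. Draw the types from any $\mu$-diffuse distribution.*

*With probability at least $1-1/n$ over the types, the following holds for every starting vertex and every $\delta\in(0,\frac12)$. Given $n$ and $\delta$, the procedure learns the graph completely with probability at least $1-\delta$. It makes $O(n^{1+\epsilon}\log(1/\delta))$ moves and uses computation polynomial in $n$ and $\log(1/\delta)$.*

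**Proof:** We may assume $\epsilon\le1$. A *run* starts with $K$ empty and repeats the following round, where $U=V\setminus K$.

1. Make $\ell$ random moves. If their record is that of a path in $K$, then Lemma 1(a) identifies the starting vertex $X_0$. Otherwise go to step 3.
2. Continue under the travel rule. Stop as soon as some prefix of this round's record is the record of a walk from $X_0$ whose last vertex is in $U$ and whose other vertices are in $K$. This may already hold after step 1.
3. Make one probe and update $K$ by Lemma 2. If $K$ is nonempty and contains all its neighbors, output the map.

The robot can perform the test in step 2 because it holds the names and labels at both ends of every edge leaving $K$. That step ends no later than time $\max(\ell,T)$, so Lemma 4 bounds its expected length. While the probes are regular, any output is correct, since $G$ is connected. We abandon a run after $n^{1+\epsilon}$ moves.

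*Unlikely events.* A *mishap* occurs if regularity fails. A mishap also occurs if the robot follows the first walk of a fork whose support has more than $\ell$ vertices, with every move after the first being random. By Lemma 1(b) and (2), such a fork begins at a given time with probability at most
$$p^{-1}\sum_{k>\ell}(d^2\gamma)^k\le n^{-3}.$$
With Lemma 2, this shows that a mishap occurs within the move limit with probability $o(1)$.

We now ignore the move limit and bound the expected cost of the rounds begun before the first mishap. Let $R$ be the number of these rounds.

*The number of rounds.* Call a round a *hit* if its first $\ell$ moves form a path or if it enters step 2. Given the past, each round is a hit with probability at least $p^\ell$.

In a hit with no mishap, the probe starts within distance $2\ell$ of $U$. To check this, suppose first that step 2 is skipped or makes no moves. Then either the robot's own path or a walk with a matching record reaches $U$ within $\ell$ steps of $X_0$. The probe also starts within $\ell$ steps of $X_0$.

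Suppose instead that step 2 makes some moves, and stops because of a walk ending at $u\in U$. Either the robot is at $u$, or this walk and the true walk form a fork from the last time they agree. As in Lemma 4, the moves after the first in this fork were random. Its support therefore has at most $\ell$ vertices, and the robot is within distance $\ell$ of $u$.

By Lemma 2, such a probe starts at a vertex that has been probed fewer than $NQ^4$ times. Only the last round can contain a mishap, so there are at most $nNQ^4+1$ hits. Hence
$$\mathbb E\,R\le p^{-\ell}(nNQ^4+1).\tag{7}$$

*The distance traveled.* Number the hits consecutively. Let $U_j$ be the set $U$ at the start of hit $j$, and let $D_j$ be the robot's distance from it at that time. For each hit but the last, choose $u_j\in U_j$ within distance $2\ell$ of the start of its probe, and put $r_j=\operatorname{dist}(u_j,U_{j+1})$. Rounds that are not hits take $\ell+L$ moves. The triangle inequality gives
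$$\sum_jD_j\le n+(3\ell+L)R+\sum_jr_j.$$
For $j'>j$ we have $u_{j'}\in U_{j+1}$. Thus, for $1\le r<n$, the vertices $u_j$ with $r_j\ge r$ are at mutual distance at least $r$. The balls of radius $\lceil r/2\rceil-1$ around them are disjoint, and each has at least $r/2$ vertices. There are therefore at most $2n/r$ such indices $j$. Summing over $r$,
$$\sum_jD_j\le n+(3\ell+L)R+2n(1+\ln n).\tag{8}$$

The starting distance of a round is determined by the past. So the expected sum of starting distances over all $R$ rounds is at most $p^{-\ell}\,\mathbb E\sum_jD_j$. Lemma 4, (7) and (8) now bound the expected number of moves by
$$C^\ell n\ln^2n,$$
where $C\ge\kappa$ depends only on $d$ and $\alpha$. In particular, it does not depend on $\lambda$, $\gamma$ or $\mu$.

*The probability of success.* Choose $\lambda$ so that $\lambda\ln C\le\epsilon/2$. By Markov's inequality, the probability of reaching the move limit without a mishap is $o(1)$. For $n\ge n_0$, a run therefore finishes without a mishap with probability at least $3/4$, from any starting vertex. The constant $n_0$ does not depend on $\mu$.

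To cover $n<n_0$, require also that $\mu\le n_0^{-3}$. Then all types are distinct with probability at least $1-1/n$, and they serve as names. A constant number of random moves crosses every edge in both directions with probability at least $3/4$, and the entry labels give the map.

Finally, make $O(\log(1/\delta))$ runs and return the majority output. Successful runs give identical outputs because they use the same names. By the Chernoff bound, more than half of the runs succeed with probability at least $1-\delta$. $\square$

The theorem applies in particular to independent uniform choices from a constant number of types. It also shows that a little incidental detail removes the effect of any fixed pattern of look-alike locations.

**Corollary 1** *For every $d$, $\alpha>1/2$ and $\epsilon>0$ there is a constant $b$ such that the conclusion of Theorem 1 holds when each type consists of an arbitrary fixed symbol together with $b$ independent uniform random bits.*

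**Proof:** These types are $2^{-b}$-diffuse. $\square$

The learned map answers shortest-path queries exactly. The robot can also use it to travel in spite of its errors.

**Corollary 2** *Under the assumptions of Theorem 1, and with the same probabilities, the robot also learns a rule that takes it from any given start $u$, known to the robot, to any other vertex $v$ in $O(n^\epsilon\operatorname{dist}(u,v))$ expected moves.*

**Proof:** Take the median of each estimate of $\pi$ over the runs that returned the majority map. These medians are accurate when more than half of the runs succeed. Apply Lemmas 3 and 4 with $K=V\setminus\{v\}$. For $n<n_0$, random moves suffice. $\square$

## 4 Discussion

The bound on the number of moves is optimal up to the factor $n^\epsilon$. With independent types, the robot must visit every location in order to report all types reliably.

The threshold $\alpha>1/2$ is also necessary. Let the graph be a path, and let the robot start at its left end. If $\alpha=1/2$, both commands at an interior vertex may produce a fair coin toss, and reaching the right end takes order $n^2$ moves. If $\alpha<1/2$, both commands may move the robot left with probability $1-\alpha$, and the time is exponential. Both examples persist when every location is a landmark.

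The argument bears out the mechanism that Basye and Dean proposed, since the records of short paths act as landmarks that can be acquired and reacquired. Their own theorem concerns worst-case landmark graphs and is not implied by ours.

Two of our assumptions deserve emphasis. Reverse movement certainty supplies the merging property, which limits the number of walks that can explain a record. Fixing $\psi$ before the types is what allows us to average the weights of forks in Lemma 1. We do not know whether either assumption can be removed. We have also made no attempt to keep the number of types small. It is open whether two types suffice when $\alpha$ is close to $1$.

## 5 Related Work

The movement model and reverse movement certainty come from Basye and Dean [1989] and Basye, Dean and Vitter [1989]. Several other approaches dispense with landmarks by assuming exact movement. Dudek *et al.* [1991] use a movable marker. Dean *et al.* [1995] allow noisy observations and use a distinguishing sequence.

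The idea that random outputs make states distinguishable by experiments of logarithmic length goes back to Trakhtenbrot and Barzdin [1973]. Freund *et al.* [1997] use it to learn automata with arbitrary transitions and random outputs from random walks. Angluin *et al.* [2009] use random labels in a query model. Lemma 1(a) is an instance of this idea. In those learning models, the learner knows which transitions were taken. Assembling a graph from randomly labeled neighborhoods is studied by Mossel and Ross [2019], and the use of views to name anonymous vertices follows Yamashita and Kameda [1996].

Two results treat hidden motion with random observations. Sharan *et al.* [2017] learn hidden Markov models with random outputs under assumptions on conditioning, short cycles and stationary probabilities. Our graphs may have many short cycles, and the ladder in Section 1 has exponentially small stationary probabilities. Nguyen [2026] considers reconstructing an arbitrary graph from the random colors seen along an infinite simple random walk. He shows that this is possible with probability tending to one exactly when the number of colors grows faster than $n^{4/3}$. That setting has no degree bound, commands or entry labels.

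Several parts of our exploration argument have precedents. Alternating between known and unknown regions follows Kearns and Singh [2002], who assume that states are observed. Correcting errors through a drift toward the goal is familiar from Feige *et al.* [1994]. The comparison of steepest ascent with steepest descent in Lemma 3 was suggested by biased tug-of-war [Peres *et al.*, 2010], and the choice of disjoint sets there is the Vitali covering argument. The harmonic sum in (8) follows the analysis of nearest-neighbor tours by Rosenkrantz *et al.* [1977].

## References

[Angluin *et al.*, 2009] D. Angluin, L. Becerra-Bonache, A. H. Dediu and L. Reyzin. Learning finite automata using label queries. *ALT*, 2009.

[Basye and Dean, 1989] K. Basye and T. Dean. Map learning with indistinguishable locations. *UAI*, 1989. arXiv:1304.1492.

[Basye, Dean and Vitter, 1989] K. Basye, T. Dean and J. S. Vitter. Coping with uncertainty in map learning. *IJCAI*, 1989.

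[Dean *et al.*, 1995] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning* 18, 1995.

[Dudek *et al.*, 1991] G. Dudek, M. Jenkin, E. Milios and D. Wilkes. Robotic exploration as graph construction. *IEEE Transactions on Robotics and Automation* 7, 1991.

[Feige *et al.*, 1994] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing* 23, 1994.

[Freund *et al.*, 1997] Y. Freund, M. Kearns, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. Efficient learning of typical finite automata from random walks. *Information and Computation* 138, 1997.

[Kearns and Singh, 2002] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[Mossel and Ross, 2019] E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering* 6, 2019.

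[Nguyen, 2026] T.-M. Nguyen. Graph reconstruction from the colours observed along a random walk. arXiv:2612.09407, 2026.

[Peres *et al.*, 2010] Y. Peres, G. Pete and S. Somersille. Biased tug-of-war, the biased infinity Laplacian, and comparison with exponential cones. *Calculus of Variations and Partial Differential Equations* 38, 2010.

[Rosenkrantz *et al.*, 1977] D. Rosenkrantz, R. Stearns and P. Lewis. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing* 6, 1977.

[Sharan *et al.*, 2017] V. Sharan, S. Kakade, P. Liang and G. Valiant. Learning overcomplete HMMs. *NIPS*, 2017. arXiv:1711.02309.

[Trakhtenbrot and Barzdin, 1973] B. Trakhtenbrot and Ya. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.

[Yamashita and Kameda, 1996] M. Yamashita and T. Kameda. Computing on anonymous networks, Part I. *IEEE Transactions on Parallel and Distributed Systems* 7, 1996.
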